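# Distribution-free Risk Pooling Beyond Two Locations: Exact Costs for Identical Locations and Approximation for Nested Networks with Few Demand Factors

Claude

*Autonomous unpublished manuscript*

A retailer that can serve each region from several warehouses often places stock knowing only the mean and covariance of demand. Govindarajan, Sinha and Uichanco gave a closed-form bound on the worst-case expected cost for two identical locations, with a condition for its tightness. We determine the worst-case cost exactly for any number $n$ of identical, equally correlated and equally stocked locations with a common transshipment cost and a nonsingular covariance matrix. When the demand support is unrestricted, as in their theorem, the cost and the optimal inventory have closed forms at every correlation above an explicit negative threshold. Below the threshold, evaluating the cost takes at most a one-dimensional maximization. For nonnegative demand with nondegenerate moments, we give an exact semidefinite program with $2n+2$ blocks of order three. We then consider non-identical locations with nested fulfillment costs, unrestricted support, and covariance given by a fixed number of common factors plus uncorrelated noise. A linear program with $O(n)$ variables approximates the worst-case cost to any fixed accuracy. This yields a polynomial-time approximation scheme when the critical ratio is bounded away from zero and one.

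*Key words:* risk pooling, transshipment, moment problems, distribution-free optimization

---

## 1. Introduction

Online orders can be shipped from any warehouse that has the product. The stock needed at one warehouse therefore depends on how demand moves across the whole network. Means and covariances can usually be estimated, but the joint distribution rarely can. It is then natural to plan against the worst distribution with the estimated moments.

Govindarajan, Sinha and Uichanco (2019, 2021), henceforth GSU, introduced this problem. Their main theorem bounds the worst-case expected cost of two identical locations in closed form. It also gives a condition under which a six-point distribution is to attain the bound. For larger networks they offer an exponentially large exact program and a relaxation whose accuracy is assessed numerically. The two-location answer can be a poor guide to a larger network.

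**Example 1.** Ten regions have uncorrelated demands with mean 100 and standard deviation 20. Leftover stock costs 1 per unit, a lost sale costs 9, local fulfillment is free, and a shipment between regions costs 1. The two-location rule stocks 119.3 units per warehouse. By Theorem 1 below, its worst-case cost in the ten-location network is 280.6. The optimal level is 109.7, with worst-case cost 243.8, so half of the safety stock is unnecessary.

### Main Results and Contributions

1. We find the exact worst-case cost, and a distribution attaining it, for any number of identical, equally stocked locations with unrestricted support (Theorem 1). No tightness condition is needed. The answer is in closed form for all nonnegative correlations, and we find the exact negative correlation down to which that form holds at every stock level. The case $n=2$ completes and corrects Theorem 1 of GSU (2019).
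2. Over the same range of correlations, we obtain the optimal inventory in closed form (Proposition 1). For uncorrelated demand and a critical ratio above one half, total safety stock grows as $n^{1/2}$, $n^{2/3}$ or $n$, depending on the transshipment cost (Corollary 1).
3. For identical locations with nonnegative demand and nondegenerate moments, we give an exact semidefinite program (SDP) of linear size. We also give a sufficient condition for the closed forms to remain valid (Proposition 2).
4. For non-identical locations with nested costs, a fixed number of demand factors and unrestricted support, we approximate the worst-case cost to any fixed accuracy in polynomial time (Theorem 2). This gives $(1+\varepsilon)$-optimal inventory when the critical ratio is bounded away from zero and one.

### 1.1. Literature Review

Scarf (1958) solved the single-location problem, and Gallego and Moon (1993) gave a short proof by the Cauchy–Schwarz inequality. Hanasusanto et al. (2015) showed that the multi-item problem with an arbitrary covariance matrix is NP-hard. Guo et al. (2023) treat two nonnegative demands served from one central stock. Pooling under a known distribution is studied by Eppen (1979), Dong and Rudi (2004), Hezarkhani et al. (2013), and Fafe and Goyal (2026).

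The closest work after GSU is Foussoul and Goyal (2024). They assume uncorrelated nonnegative demands with bounded coefficients of variation, and an underage cost at least as large as the overage cost. They obtain approximation ratios of $O(1)$ for uniform shipping costs, $O(\log n)$ in fixed-dimensional Euclidean space, and $O(\log^4 n)$ on general metrics. They also treat sequential fulfillment. Our results are exact or arbitrarily accurate and allow correlation, but they do not cover general metrics or sequential fulfillment. We know of no earlier exact formula for $n\ge3$ with costly transshipment, and of no earlier approximation scheme for nested networks.

Several of our tools are borrowed. Describing a worst case through the moments of the active linear piece follows Natarajan and Teo (2017) and Ahipaşaoğlu et al. (2019). Lemma 1 is a symmetric form of that idea. Conditional moment matrices, used in Proposition 2, appear in Bertsimas et al. (2010). Lemma 2 applies the shifting technique of Hochbaum and Maass (1985) and Baker (1994) to a Haar decomposition, with grid offsets as in Chan (1998). The conditioning step in Theorem 2 is in the spirit of Barak et al. (2011).

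### 1.2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$, and $\mathbf e$ is the all-ones vector. For $\mathbf x\in\Re^n$, $\bar x$ is the average of its entries and $x(I)=\sum_{i\in I}x_i$. Random demand is $\tilde{\mathbf D}=(\tilde d_i)$. The relations $\succeq0$ and $\ge0$ mean positive semidefinite and entrywise nonnegative. Statement numbers in GSU, and our correction, refer to their 2019 working paper.

## 2. The Model

A firm stocks $y_i$ units at location $i\in[n]$, observes demand, and fulfills it at least cost. The unit overage cost is $h>0$ and the unit penalty for unmet demand is $p$. Local fulfillment costs $s_0<p$. Fulfillment between distinct locations costs $s_{ij}\in(s_0,p+h)$. Put $c=p+h-s_0$, so that the critical ratio is $(p-s_0)/c$.

Costs are *nested* if the locations form a hierarchy of clusters, $s_{ij}$ depends only on the smallest cluster containing $i$ and $j$, and this cost is nondecreasing up the hierarchy. In that case, by equation (15) of GSU, the realized cost is

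$$
C(\mathbf y,\mathbf D)=s_0\mathbf e^\top\mathbf D+h\,\mathbf e^\top(\mathbf y-\mathbf D)+\sum_{I\in\mathcal L}\eta_I\big(D(I)-y(I)\big)^+ . \tag{1}
$$

Here $\mathcal L$ is the family of distinct clusters. Any two are disjoint or nested, so $|\mathcal L|\le2n-1$. The weights $\eta_I\ge0$ are the cost increments between levels, and $\sum_{I\ni i}\eta_I=c$ for each $i$. As in GSU, (1) also defines the cost at negative arguments.

Let $\mathcal F$ be the set of distributions on $\Re^n$ with mean $\mathbf m$ and covariance $\mathbf\Sigma$. Let $\mathcal F_{\ge0}$ consist of those with nonnegative support. Define

$$
W(\mathbf y)=\sup_{f\in\mathcal F}\mathbb E_f\,C(\mathbf y,\tilde{\mathbf D}),\qquad
W_{\ge0}(\mathbf y)=\sup_{f\in\mathcal F_{\ge0}}\mathbb E_f\,C(\mathbf y,\tilde{\mathbf D}).
$$

Both functions are convex, and $W_{\ge0}\le W$. Theorem 1 of GSU concerns $W$, as do our results outside Section 3.3.

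## 3. The Identical-Location Problem

Throughout this section, $n\ge2$ and every cross-location shipment costs $s$. Each demand has mean $m$ and standard deviation $\sigma>0$. Each pair has correlation $\rho$, with $-1/(n-1)<\rho<1$. By convexity and symmetry, averaging the entries of $\mathbf y$ cannot increase $W$ or $W_{\ge0}$ (compare GSU, Lemma 1). We therefore take $\mathbf y=y\mathbf e$. Set

$$
\alpha=s-s_0,\qquad \beta=p+h-s,\qquad \delta=p-h-s_0,\qquad z=y-m,
$$
$$
\tau^2=\frac{1+(n-1)\rho}{n}\sigma^2,\qquad \omega^2=\frac{(n-1)(1-\rho)}{n}\sigma^2,\qquad r=\sqrt{z^2+\tau^2}.
$$

Then $\alpha,\beta>0$ and $|\delta|<c=\alpha+\beta$. The variance of average demand is $\tau^2$, and $\omega^2=\mathbb E\frac1n\sum_i(\tilde d_i-\bar d)^2$ measures dispersion across locations. With $X_i=\tilde d_i-y$, substituting $x^+=(x+|x|)/2$ in (1) gives

$$
W(y\mathbf e)=ns_0m+\frac n2\big(G(z)-\delta z\big),\qquad
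G(z)=\sup_{f\in\mathcal F}\mathbb E_f\Big[\frac\alpha n\sum_i|X_i|+\beta|\bar X|\Big]. \tag{2}
$$

Let $K=\lfloor n/2\rfloor$ and $v_k=1-2k/n$ for $0\le k\le K$. These are the possible absolute values of an average of $n$ signs. For $a\in[v_K^2,1]$, let $V_a$ be the random variable supported on at most two consecutive points $v_k$ with $\mathbb EV_a^2=a$. Its mean $\ell(a)$ is the piecewise linear interpolation of $\sqrt a$ at the points $v_k^2$, so $\ell$ is concave. Define

$$
T(a)=\beta+\alpha\ell(a),\qquad q(a)=\beta^2+2\alpha\beta\ell(a)+\alpha^2a,\qquad w(a)=\alpha^2(1-a).
$$

Thus $T(a)$ and $q(a)$ are the first two moments of $\beta+\alpha V_a$. The moment problem reduces to two scalar variables, whatever the number of locations.

**LEMMA 1.** *The supremum in (2) is attained, and*

$$
G(z)=\max\Big\{zt+\tau\sqrt{q(a)-t^2}+\omega\sqrt{w(a)}\ :\ v_K^2\le a\le1,\ |t|\le T(a)\Big\}. \tag{3}
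$$

All proofs are in Appendix A. To solve (3), put $T_k=\beta+\alpha v_k$ and $S_k=\alpha\sqrt{1-v_k^2}$. For $k\in[K]$, put

$$
u_k=1-\frac{2k-1}{n},\qquad \lambda_k=\frac{\alpha u_k}{\beta+\alpha u_k},\qquad c_k=\sqrt{T_k^2+S_k^2/\lambda_k}.
$$

We use the conventions $\lambda_{K+1}=0$ and $T_0/S_0=\infty$. The $2K$ intervals in Table 1 cover $(0,\infty)$, and the formulas agree at shared endpoints.

| Regime, $k\in[K]$ | Interval containing $r/\omega$ | $\bar G(z)$ |
|---|---|---|
| Mixed $k$ | $[\lambda_kT_k/S_k,\ \lambda_kT_{k-1}/S_{k-1}]$ | $c_k\sqrt{r^2+\lambda_k\omega^2}$ |
| Pure $k$ | $[\lambda_{k+1}T_k/S_k,\ \lambda_kT_k/S_k]$ | $T_kr+S_k\omega$ |

**Table 1** The closed form $\bar G$.

**THEOREM 1.** *For $n\ge2$ identical locations with $\sigma>0$, $-1/(n-1)<\rho<1$ and unrestricted support, the worst-case cost of any common stock level $y$ is given by (2), with $G$ as follows.*

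*(a) In a pure regime, $G(z)=\bar G(z)$. In mixed regime $k$, define $\pi\in[0,1]$ by*

$$
\pi T_k^2+(1-\pi)T_{k-1}^2=\frac{c_k^2r^2}{r^2+\lambda_k\omega^2}.
$$

*Then $G(z)=\bar G(z)$ if and only if*

$$
2\alpha|z|\sqrt{\pi(1-\pi)}\le n\tau\big(\pi T_k+(1-\pi)T_{k-1}\big). \tag{4}
$$

*(b) If (4) fails, then*

$$
G(z)=\max_{v_K^2\le a\le1}\Big\{|z|\,T(a)+\alpha\tau\sqrt{a-\ell(a)^2}+\alpha\omega\sqrt{1-a}\Big\}<\bar G(z).
$$

*(c) The equality $G(z)=\bar G(z)$ holds for every $y$ if and only if*

$$
\rho\ge\rho_0:=-\frac{1-\lambda_1^2}{n-1+\lambda_1^2}.
$$

*In particular, it holds whenever $\rho\ge0$.*

### 3.1. The Worst-case Distribution and the Two-Location Bound

Let $(a,t)$ solve (3). Draw $V_a$ and an independent sign $\zeta_0\in\{-1,1\}$ with mean $-t/T(a)$. Then draw $(\zeta_1,\dots,\zeta_n)$ uniformly among the sign vectors with average $\bar\zeta=\zeta_0V_a$. A worst-case demand is

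$$
\tilde d_i=m+\tau\,\frac{\zeta_0(\beta+\alpha V_a)+t}{\sqrt{q(a)-t^2}}+\omega\,\frac{\zeta_i-\bar\zeta}{\sqrt{1-a}}. \tag{5}
$$

When $G=\bar G$, the sign $\zeta_0$ says whether the network as a whole is short, and $\zeta_i$ says whether location $i$ is short. In pure regime $k$, exactly $k$ locations are on the opposite side from the network. In mixed regime $k$, there are $k-1$ or $k$ of them. This number falls as $|y-m|$ grows.

For $n=2$, we have $c_1=c$, $\lambda_1=\alpha/(\alpha+2\beta)$ and

$$
\tau^2+\lambda_1\omega^2=\gamma\sigma^2,\qquad \gamma=\frac{\beta(1+\rho)+\alpha}{2\beta+\alpha}.
$$

Mixed regime 1 is therefore the bound of GSU, and (5) has at most six support points. By Theorem 1, their bound is tight for every $y$ exactly when

$$
\sqrt{\frac{1+\rho}{1-\rho}}\ \ge\ \frac{\max(\alpha,\beta)}{\alpha+2\beta}. \tag{6}
$$

Their stated condition is $\gamma(\nu^2+1)\ge2$, where $\nu=1+2\beta/c$. It rearranges to (6) with $\beta$ in place of $\max(\alpha,\beta)$. It is thus correct when $\alpha\le\beta$, but insufficient otherwise.

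For example, take $s_0=0$, $s=p=3$, $h=1$ and $\rho=-3/5$, so that $\gamma(\nu^2+1)=2.21$. At $y=m+2\sigma$ we have $\pi=64/585$. The left and right sides of (4) are about $3.75\sigma$ and $3.28\sigma$, so the bound is strict. The discrepancy arises in their Lemma 4. Its proof takes $\sqrt{x^2+\gamma}\,(\sqrt{x^2+\gamma}-x)$ to be smallest at $x=0$, whereas this function decreases to $\gamma/2$.

### 3.2. The Optimal Inventory Level

**PROPOSITION 1.** *Suppose $\rho\ge\rho_0$, and let $\hat T_k=\sqrt{(T_k^2-\delta^2)^+}$. Replace each $T_j$ by $\hat T_j$ in the intervals of Table 1, and select a regime whose interval contains $\tau/\omega$. Then $W$ attains its minimum $C^*$ over $\Re^n$ at $y^*\mathbf e$. In mixed regime $k$,*

$$
y^*=m+\delta\sqrt{\frac{\tau^2+\lambda_k\omega^2}{c_k^2-\delta^2}},\qquad
C^*=ns_0m+\frac n2\sqrt{(c_k^2-\delta^2)(\tau^2+\lambda_k\omega^2)}.
$$

*In pure regime $k$,*

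$$
y^*=m+\frac{\delta\tau}{\hat T_k},\qquad C^*=ns_0m+\frac n2\big(\hat T_k\tau+S_k\omega\big).
$$

If $y^*<0$, convexity shows that stocking nothing is the best nonnegative decision. The formulas also show how safety stock scales with the network.

**COROLLARY 1.** *Fix the costs and $\sigma$, and suppose $\rho=0$ and $\delta>0$. As $n\to\infty$,*

$$
\frac{n(y^*-m)}{\sigma}\sim
\begin{cases}
\dfrac{\delta}{\sqrt{\beta^2-\delta^2}}\;n^{1/2}, & s-s_0<2h,\\[3mm]
\left(\dfrac{\beta}{2\alpha}\right)^{1/3}n^{2/3}, & s-s_0=2h,\\[3mm]
\dfrac{\alpha-2h}{2\sqrt{h(\alpha-h)}}\;n, & s-s_0>2h.
\end{cases}
$$

The last line is Scarf's rule at each location with underage cost $\alpha-h$. Foussoul and Goyal (2024) use this virtual underage cost, and the threshold $2h$, in their constant-factor policy. The corollary shows that both are asymptotically exact in the present setting.

### 3.3. The Role of Nonnegative Demand

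For $0\le k\le n$ and $j\in\{0,1\}$, define the column vectors

$$
\mathbf e_0=(1,0,0),\qquad \mathbf b_k=\Big(0,\frac kn,1-\frac kn\Big),\qquad
\mathbf l_{kj}=\frac{\alpha k}{n}(-y,1,0)+\beta j(\mathbf b_k-y\mathbf e_0).
$$

**PROPOSITION 2.** *Consider identical locations with $m>0$ and $m^2+\rho\sigma^2>0$.*

*(a) If $\rho\ge\rho_0$ and $y\ge\frac{n+1}{n-1}\sqrt{(y-m)^2+\sigma^2}$, then $W_{\ge0}(y\mathbf e)=W(y\mathbf e)$. If these conditions hold at $y^*$, then $y^*\mathbf e$ also minimizes $W_{\ge0}$.*

*(b) For every $y$, $W_{\ge0}(y\mathbf e)=n(s_0m+hz+M)$, where $M$ is the value of the following SDP in $2n+2$ matrices of order three:*

$$
\begin{aligned}
\sup\quad&\sum_{k,j}\mathbf e_0^\top\mathbf Z_{kj}\mathbf l_{kj}\\
\text{s.t.}\quad&\sum_{k,j}\mathbf e_0^\top\mathbf Z_{kj}\mathbf e_0=1,\qquad
\sum_{k,j}\mathbf e_0^\top\mathbf Z_{kj}\mathbf b_k=m,\qquad
\sum_{k,j}\mathbf b_k^\top\mathbf Z_{kj}\mathbf b_k=m^2+\tau^2,\\
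&\sum_{k,j}\langle\operatorname{diag}(\mathbf b_k),\mathbf Z_{kj}\rangle\le m^2+\sigma^2,\qquad
\mathbf Z_{kj}\succeq0,\quad\mathbf Z_{kj}\ge0 .
\end{aligned}\tag{7}
$$

Nonnegative demands always satisfy $m^2+\rho\sigma^2=\mathbb E\,\tilde d_1\tilde d_2\ge0$, so the hypothesis excludes only a boundary case.

## 4. The Non-Identical-Location Problem

We now allow any nested cost structure (1), with any number of levels, and any mean vector. We assume that the covariance matrix is given as

$$
\mathbf\Sigma=\mathbf\Delta+\mathbf B\mathbf B^\top,\qquad \mathbf\Delta\ge0\text{ diagonal},\quad \mathbf B\in\Re^{n\times k}. \tag{8}
$$

In this section $k$ is the number of common factors, and $k=0$ means uncorrelated demand. Let $\sigma_I$ be the standard deviation of $\tilde D(I)$, and put

$$
\Lambda=\sum_{I\in\mathcal L}\eta_I\sigma_I,\qquad \theta=\frac{\min(h,\,p-s_0)}{c},\qquad R(\mathbf y)=W(\mathbf y)-s_0\mathbf e^\top\mathbf m .
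$$

Thus $R$ is the worst-case cost in excess of the cost of serving mean demand locally.

**THEOREM 2.** *Fix $\varepsilon\in(0,1)$ and $k\ge0$. Given rational data for a nested network with covariance (8) and unrestricted support, one can construct in polynomial time a convex piecewise linear function $\hat W$ such that*

$$
|\hat W(\mathbf y)-W(\mathbf y)|\le\varepsilon\Lambda\le\frac{3\varepsilon}{2\theta}R(\mathbf y)\qquad\text{for all }\mathbf y\in\Re^n .
$$

*The function $\hat W$ is represented by a linear program with $O(n)$ variables and constraints, where the constant depends only on $\varepsilon$ and $k$. Any minimizer $\hat{\mathbf y}$ of $\hat W$ over $\mathbf y\ge0$ satisfies*

$$
R(\hat{\mathbf y})\le(1+3\varepsilon/\theta)\min_{\mathbf y\ge0}R(\mathbf y).
$$

The difficulty is that overlapping clusters have correlated totals even when the locations are uncorrelated. The adversary therefore cannot treat the clusters separately. We represent the idiosyncratic demand of a cluster by the indicator of an interval whose length is its variance. A small perturbation then splits these indicators into orthogonal groups of bounded dimension.

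**LEMMA 2.** *Let $Q\ge3$ be an integer. Let $g_I\in L^2(\Re)$, $I\in\mathcal L$, be indicators of bounded intervals, with weights $\eta_I\ge0$. There are at most $|\mathcal L|$ mutually orthogonal subspaces, each of dimension $Q^{2Q}-1$, and vectors $\hat g_I$, each lying in one of them, such that $\|\hat g_I\|\le\|g_I\|$ and*

$$
\sum_I\eta_I\|g_I-\hat g_I\|\le\frac5Q\sum_I\eta_I\|g_I\| .
$$

*For fixed $Q$ and rational data, they can be found in polynomial time.*

After the perturbation, the groups interact only through the common factors. We treat a bounded number of the most expensive groups jointly with the factors. The other groups can be made conditionally independent at small loss. Each remaining moment problem has bounded dimension and can be discretized. The resulting constant is very large, so Theorem 2 is a complexity result and not a practical algorithm.

## 5. Conclusion

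The two-location bound of GSU is the first of $2\lfloor n/2\rfloor$ explicit regimes, indexed by the number of locations that move against the network. Together with a one-dimensional problem at sufficiently negative correlation, these regimes give the exact worst-case cost for identical locations with unrestricted support. Nonnegative demand is handled by an SDP of linear size. Without symmetry, nested costs and a fixed number of demand factors still permit arbitrarily accurate approximation under unrestricted support.

We leave three extensions of Theorem 2 open: nonnegative support, general distance-based costs, and a relative guarantee that is uniform in the critical ratio.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

Take any signs $\zeta_0,\dots,\zeta_n\in\{-1,1\}$. Let $\bar\zeta$ be the average of $\zeta_1,\dots,\zeta_n$, and let $A=\beta\zeta_0+\alpha\bar\zeta$. Then

$$
\frac\alpha n\sum_i|X_i|+\beta|\bar X|\ \ge\ A\bar X+\frac\alpha n\sum_i(\zeta_i-\bar\zeta)(X_i-\bar X). \tag{9}
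$$

Equality holds when $\zeta_0$ is the sign of $\bar X$ and each $\zeta_i$ is the sign of $X_i$, where zero is given sign $1$.

*Upper bound.* Fix $f\in\mathcal F$ and use these signs. Put $V=|\bar\zeta|$, $a=\mathbb EV^2$ and $t=-\mathbb EA$. Since $V\in\{v_0,\dots,v_K\}$, we have $V=\ell(V^2)$. Jensen's inequality gives $\mathbb EV\le\ell(a)$. From $|A|\le\beta+\alpha V$ we obtain $|t|\le T(a)$ and $\mathbb EA^2\le q(a)$.

The variable $\bar X$ has mean $-z$ and variance $\tau^2$, so

$$
\mathbb E[A\bar X]=zt+\operatorname{Cov}(A,\bar X)\le zt+\tau\sqrt{q(a)-t^2}.
$$

Also $\mathbb E\frac1n\sum_i(\zeta_i-\bar\zeta)^2=1-a$. By Cauchy–Schwarz, the last term of (9) has expectation at most $\alpha\omega\sqrt{1-a}$. Hence $G(z)$ is at most the maximum in (3).

*Attainment.* The feasible set of (3) is compact and convex. Both radicands are concave on it, and both are positive at $(v_K^2,0)$. Suppose one vanished at a maximizer. Moving a fraction $\epsilon$ toward $(v_K^2,0)$ would raise that term by at least a positive multiple of $\sqrt\epsilon$. By concavity, the other terms would fall by at most $O(\epsilon)$. This is a contradiction, so (5) is well defined.

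Under (5), $A=\zeta_0(\beta+\alpha V_a)$ has mean $-t$ and second moment $q(a)$. The demands are exchangeable, their average has mean $m$ and variance $\tau^2$, and $\mathbb E\frac1n\sum_i(\tilde d_i-\bar d)^2=\omega^2$. Each demand therefore has mean $m$ and variance $\tau^2+\omega^2=\sigma^2$, and each pair has correlation $\rho$. So the distribution belongs to $\mathcal F$. The expectation of the right side of (9) under (5) is exactly the objective of (3). ∎

### A.2. Proof of Theorem 1

*The relaxed problem.* Replace the constraint $|t|\le T(a)$ in (3) by the weaker constraint $t^2\le q(a)$. The problem remains concave. For fixed $a$, the unique maximizer is $t=z\sqrt{q(a)}/r$, with value

$$
r\sqrt{q(a)}+\omega\sqrt{w(a)}. \tag{10}
$$

This is strictly concave in $a$, so the relaxed problem has a unique solution.

Call a pair $(a,\lambda)$ with $a<1$ and $\lambda>0$ *admissible* if, for some $k\in[K]$, one of the following holds:

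- (mixed $k$) $a\in[v_k^2,v_{k-1}^2]$ and $\lambda=\lambda_k$;
- (pure $k$) $a=v_k^2$ and $\lambda\in[\lambda_{k+1},\lambda_k]$.

On $[v_j^2,v_{j-1}^2]$, the slope of $\ell$ is $1/(2u_j)$. The slope of $q+w/\lambda$ there is consequently $\alpha^2(1/\lambda_j-1/\lambda)$. Since $\lambda_j$ decreases in $j$, the first entry of an admissible pair maximizes $q+w/\lambda$. In mixed regime $k$, the maximum is $c_k^2$.

As $(a,\lambda)$ ranges over a regime, $\lambda\sqrt{q(a)/w(a)}$ takes every finite positive value in the corresponding interval of Table 1. Choose an admissible pair in the given regime with

$$
r/\omega=\lambda\sqrt{q(a)/w(a)}. \tag{11}
$$

For any $a'$, Cauchy–Schwarz bounds (10) by $\sqrt{r^2+\lambda\omega^2}\sqrt{q(a')+w(a')/\lambda}$. This bound is largest at $a'=a$, where it is an equality by (11). Hence $a$ solves the relaxed problem. From now on, $q$, $w$ and $T$ are evaluated at this $a$.

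In pure regime $k$, the value (10) is $T_kr+S_k\omega$. In mixed regime $k$, it is $c_k\sqrt{r^2+\lambda_k\omega^2}$. The relaxed value is thus $\bar G(z)$. In the mixed regime, (11) and $q+w/\lambda_k=c_k^2$ give $q=c_k^2r^2/(r^2+\lambda_k\omega^2)$. Therefore $\pi=\mathbb P(V_a=v_k)$.

*Part (a).* By uniqueness, $G=\bar G$ if and only if the relaxed solution is feasible in (3). This means $z^2q\le r^2T^2$, or equivalently

$$
z^2(q-T^2)\le\tau^2T^2. \tag{12}
$$

Now $q-T^2=\alpha^2\operatorname{Var}V_a$. The variance is zero in a pure regime and equals $4\pi(1-\pi)/n^2$ in a mixed regime. This proves (a).

*Part (b).* If (12) fails, then $G<\bar G$. A solution $(a',t')$ of (3) with $|t'|<T(a')$ could be moved slightly toward the relaxed solution without losing feasibility. By concavity, this would strictly improve it. Hence $|t'|=T(a')$, and $t'$ has the sign of $z$. Substituting in (3) gives the formula.

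*Part (c).* Since $z^2=r^2-\tau^2$, condition (12) is equivalent to $r^2(q-T^2)\le\tau^2q$. By (11), this reads

$$
\lambda^2\omega^2\,\frac{\operatorname{Var}V_a}{1-a}\le\tau^2. \tag{13}
$$

In mixed regime $k$ we have $1-a\ge\pi(1-v_1^2)=4\pi(n-1)/n^2$, with equality when $k=1$. So the fraction in (13) is at most $(1-\pi)/(n-1)$, again with equality when $k=1$.

Since $\lambda\le\lambda_1$, the inequality $\lambda_1^2\omega^2\le(n-1)\tau^2$ implies (13) for every $z$. Conversely, as $z\to\infty$ the regime is mixed 1 and $\pi\to0$, so the same inequality is necessary. It reads $\lambda_1^2(1-\rho)\le1+(n-1)\rho$, which is $\rho\ge\rho_0$. Finally, $\rho_0<0$ because $\lambda_1<1$. ∎

### A.3. Proof of Proposition 1

By continuity, the selected regime contains an admissible pair with

$$
\tau/\omega=\lambda\sqrt{(q-\delta^2)^+/w}. \tag{14}
$$

In particular, $q>\delta^2$. Put $z^*=\delta\tau/\sqrt{q-\delta^2}$. At $z^*$ we have $r=\tau\sqrt{q/(q-\delta^2)}$, so (14) becomes (11). Since $\rho\ge\rho_0$, $G(z)$ is the maximum of (10). Therefore, for every $z$,

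$$
G(z)-\delta z\ \ge\ \sqrt q\sqrt{z^2+\tau^2}-\delta z+\omega\sqrt w\ \ge\ \tau\sqrt{q-\delta^2}+\omega\sqrt w .
$$

The second step is Cauchy–Schwarz, and both steps are equalities at $z^*$. Thus $z^*$ is optimal.

In pure regime $k$, substitute $q=T_k^2$ and $w=S_k^2$. In mixed regime $k$, (14) and $q+w/\lambda_k=c_k^2$ give

$$
q-\delta^2=\frac{\tau^2(c_k^2-\delta^2)}{\tau^2+\lambda_k\omega^2},\qquad \sqrt w=\frac{\lambda_k\omega}{\tau}\sqrt{q-\delta^2}.
$$

The stated formulas follow from (2). ∎

### A.4. Proof of Corollary 1

Take the pair in (14) and put $v=\sqrt a$. The points $v_k$ are $2/n$ apart, so

$$
q=(\beta+\alpha v)^2+O(1/n),\qquad \lambda=\frac{\alpha v}{\beta+\alpha v}+O(1/n),\qquad w=\alpha^2(1-v^2).
$$

With $\rho=0$, we have $\tau=\sigma/\sqrt n$ and $\omega\to\sigma$. Equation (14) gives

$$
\lambda^2(q-\delta^2)=\frac{w}{n-1},\qquad z^*=\frac{\delta\tau}{\sqrt{q-\delta^2}}=\frac{\delta\lambda\omega}{\sqrt w}. \tag{15}
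$$

Every limit point of $v$ satisfies $\beta+\alpha v\ge\delta$, and either $v=0$ or $\beta+\alpha v=\delta$. Hence $v\to(\delta-\beta)^+/\alpha$, where $\delta-\beta=\alpha-2h$.

If $\alpha<2h$, then $q\to\beta^2$, and the first expression for $z^*$ gives the claim. If $\alpha>2h$, the second expression gives $z^*\sim\sigma v/\sqrt{1-v^2}$ with $v\to1-2h/\alpha$.

If $\alpha=2h$, then $\delta=\beta$ and $v\to0$. The left side of the first equation in (15) is $O((v+1/n)^3)$, which forces $nv\to\infty$. That equation then gives $2\alpha^3v^3/\beta\sim\alpha^2/n$, and the second expression gives $z^*\sim\sigma v$. ∎

### A.5. Proof of Proposition 2

*Part (a).* Take the admissible pair in (11), and define $u$ by $\lambda=\alpha u/(\beta+\alpha u)$. Admissibility implies $|u-V_a|\le1/n$ almost surely. In pure regime $K$, this uses $v_K\le1/n$.

Substitute $t=z\sqrt q/r$, equation (11) and $\lambda\beta=(1-\lambda)\alpha u$ into (5). This gives

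$$
\tilde d_i-y=\kappa\big[\zeta_i+\zeta_0(1-\lambda)(u-V_a)\big],\qquad \kappa=\frac{\omega}{\sqrt{1-a}} .
$$

So $|\tilde d_i-y|$ lies between $\kappa(1-1/n)$ and $\kappa(1+1/n)$. Its second moment is $z^2+\sigma^2$, and hence

$$
|\tilde d_i-y|\le\frac{n+1}{n-1}\sqrt{z^2+\sigma^2}\le y.
$$

The worst-case distribution therefore lies in $\mathcal F_{\ge0}$.

At $y^*$ we have $t=\delta$. Keep that distribution and its signs fixed, and change the stock level to $y$. The expectation of the right side of (9) becomes $G(z^*)+\delta(y-y^*)$. The expected cost under this distribution is thus at least $C^*$ for every $y$. This proves that $y^*$ is optimal.

*Part (b).* Let $\phi(\mathbf D)=\frac\alpha n\sum_i(d_i-y)^++\beta(\bar d-y)^+$. We must show that $M=\sup_{\mathcal F_{\ge0}}\mathbb E\phi$.

Fix $f\in\mathcal F_{\ge0}$. Let $E_{kj}$ be the event that exactly $k$ demands exceed $y$ and that the indicator of $\bar d>y$ equals $j$. Let $d_H$ be the average of the demands exceeding $y$, and $d_L$ the average of the others. An empty average is zero. Put $\mathbf g=(1,d_H,d_L)$ and $\mathbf Z_{kj}=\mathbb E[\mathbf g\mathbf g^\top\mathbf 1_{E_{kj}}]$. On $E_{kj}$,

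$$
\phi=\mathbf l_{kj}^\top\mathbf g,\qquad \bar d=\mathbf b_k^\top\mathbf g,\qquad \frac kn d_H^2+\Big(1-\frac kn\Big)d_L^2\le\frac1n\sum_id_i^2 .
$$

These matrices are therefore feasible in (7), with objective $\mathbb E_f\phi$.

For the converse, associate with each distribution on $\Re^n_{\ge0}$ the triple

$$
\boldsymbol\mu=\Big(\mathbb E\bar d,\ \mathbb E\bar d^{\,2},\ \mathbb E\frac1n\sum_i\tilde d_i^2\Big).
$$

If this triple equals $\boldsymbol\mu^*=(m,\,m^2+\tau^2,\,m^2+\sigma^2)$, then randomly permuting the locations gives a member of $\mathcal F_{\ge0}$ with the same $\mathbb E\phi$. We need two observations.

First, replace a nonzero $\mathbf D$ by the vector that places all $n\bar d$ units at a single location, chosen to be $i$ with probability $d_i/(n\bar d)$. This preserves $\bar d$ and has conditional mean $\mathbf D$, so it cannot lower $\mathbb E\phi$. Applying it with a suitable probability raises $\mu_3$ to any value up to $n\mu_2$.

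Second, every triple in the open set $\mathcal O=\{\mu_1>0,\ \mu_1^2<\mu_2<\mu_3<n\mu_2\}$ is achievable. To see this, start from $\mathbf D=\bar d\,\mathbf e$ with $\bar d\in\{0,\mu_2/\mu_1\}$, and use the first observation. Our hypotheses imply $\boldsymbol\mu^*\in\mathcal O$.

Now take a feasible point of (7). A positive semidefinite, entrywise nonnegative matrix of order at most four is a finite sum of matrices $\mathbf g\mathbf g^\top$ with $\mathbf g\ge0$ (Maxfield and Minc 1962). Decompose each $\mathbf Z_{kj}$ in this way, with $\mathbf g=(g_0,g_1,g_2)$, and replace every $g_0=0$ by $\epsilon>0$. To each term assign the demand vector with $k$ entries $g_1/g_0$ and $n-k$ entries $g_2/g_0$. Give it probability proportional to $g_0^2$.

At this vector, $\phi\ge\mathbf l_{kj}^\top\mathbf g/g_0$. As $\epsilon\to0$, $\liminf\mathbb E\phi$ is therefore at least the objective of (7). The triple tends to $(\mu_1^*,\mu_2^*,\mu_3')$ for some $\mu_3'\le\mu_3^*$. By the first observation, we may arrange that the triples $\boldsymbol\mu^\epsilon$ tend to $\boldsymbol\mu^*$.

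Let $\epsilon'=\|\boldsymbol\mu^\epsilon-\boldsymbol\mu^*\|^{1/2}$. If $\epsilon'>0$, mix in, with weight $\epsilon'$, a distribution with triple $\boldsymbol\mu^\epsilon+(\boldsymbol\mu^*-\boldsymbol\mu^\epsilon)/\epsilon'$. This triple lies in $\mathcal O$ for small $\epsilon$. The mixture has triple exactly $\boldsymbol\mu^*$. Since $\phi\ge0$ and $\epsilon'\to0$, the lower bound on $\liminf\mathbb E\phi$ is preserved. ∎

### A.6. Proof of Lemma 2

Let $b=Q^2$. Let $L$ be an integer power of $b$ that is at least $b^Q$ times the longest interval length. Choose $o\in\{0,\dots,Q-1\}$ and $i\in\{0,\dots,b\}$ uniformly and independently.

For each integer $e\equiv o\pmod Q$, let $\mathcal G_e$ be the partition of $\Re$ into cells with endpoints in $iL/(b+1)+b^e\mathbb Z$. These partitions are nested. Let $\Pi_e$ be the orthogonal projection that averages over each cell of $\mathcal G_e$.

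For a cell $\Gamma$ of $\mathcal G_{e+Q}$, let $H_\Gamma$ consist of the functions that vanish outside $\Gamma$, are constant on the cells of $\mathcal G_e$, and have integral zero. Its dimension is $b^Q-1$. Two such spaces are orthogonal: either their supports are disjoint, or the functions of one are constant on the cell supporting the other.

Consider an interval of length $\mu>0$ with indicator $g$. Choose integers $j$ and $e\equiv o\pmod Q$ with $b^j\le\mu<b^{j+1}$ and $e\le j<e+Q$. With probability $1-2/Q$, we have $e+1\le j\le e+Q-2$, and then

$$
b^e\le\mu/b,\qquad b^{e+Q}>b\mu. \tag{16}
$$

Condition on such an $o$. The integer $L/b^{e+Q}$ is coprime to $b+1$. So the offset of $\mathcal G_{e+Q}$, modulo $b^{e+Q}$, is uniform over the $b+1$ multiples of $b^{e+Q}/(b+1)$. By (16), the interval contains at most two multiples of this number. It is therefore cut by $\mathcal G_{e+Q}$ with probability at most $2/(b+1)\le1/Q$.

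Thus, with probability at least $1-3/Q$, (16) holds and the interval lies in a single cell $\Gamma$ of $\mathcal G_{e+Q}$. In that case, set $\hat g=(\Pi_e-\Pi_{e+Q})g\in H_\Gamma$. This is an orthogonal projection of $g$, so $\|\hat g\|\le\|g\|$. Only the two end cells contribute to $g-\Pi_eg$, so

$$
\|g-\hat g\|^2=\|g-\Pi_eg\|^2+\|\Pi_{e+Q}g\|^2\le\frac{b^e}{2}+\frac{\mu^2}{b^{e+Q}}\le\frac{3}{2Q^2}\|g\|^2 .
$$

In all other cases, including $\mu=0$, set $\hat g=0$ and assign it to any of the spaces.

It follows that $\mathbb E\|g-\hat g\|\le(3+\sqrt{3/2})\|g\|/Q\le4.3\|g\|/Q$. One of the $Q(b+1)$ choices of $(o,i)$ therefore satisfies the weighted bound with constant $4.3$. Evaluating each choice to a fixed relative precision finds one with constant $5$. We keep only the spaces that are used. ∎

### A.7. Proof of Theorem 2

Let $Q=\lceil12/\varepsilon\rceil$. Adding a zero column to $\mathbf B$ if needed, assume $k\ge1$. Put $t_I=y(I)-m(I)$. It suffices to approximate the worst-case expectation $M(\mathbf y)$ of the last sum in (1), since the other terms have known expectations. All error bounds below are uniform in $\mathbf y$.

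*Step 1: Standardizing demand.* Let $\mathcal U_d$ be the set of laws on $\Re^d$ with mean zero and covariance at most $\mathbf I$ in the semidefinite order. Suppose $\mathbf A\in\Re^{n\times d}$ satisfies $\mathbf A\mathbf A^\top=\mathbf\Sigma$, and let $\mathbf a_I$ be the sum of its rows in $I$. Then

$$
M(\mathbf y)=\sup_{\xi\in\mathcal U_d}\ \mathbb E\sum_I\eta_I\big(\langle\mathbf a_I,\xi\rangle-t_I\big)^+. \tag{17}
$$

Indeed, given $\tilde{\mathbf D}$, take $\xi=\mathbf A^\dagger(\tilde{\mathbf D}-\mathbf m)$, where $\mathbf A^\dagger$ is the pseudoinverse. Its covariance is an orthogonal projection, and $\mathbf A\xi=\tilde{\mathbf D}-\mathbf m$ almost surely. Conversely, given $\xi\in\mathcal U_d$, add independent centered Gaussian noise to bring its covariance to $\mathbf I$. Then $\mathbf m+\mathbf A\xi$ has a law in $\mathcal F$, and the expectation has not decreased, by Jensen's inequality.

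Note also that replacing $\mathbf a_I$ by $\mathbf a_I'$ changes each expectation in (17) by at most $\eta_I\|\mathbf a_I-\mathbf a_I'\|$.

*Step 2: Splitting into blocks.* Order the locations so that each cluster is consecutive. Assign them consecutive intervals of lengths $\Delta_{ii}$. Each cluster $I$ then corresponds to an interval, with indicator $g_I$. Let $\mathbf B_I$ be the sum of the rows of $\mathbf B$ in $I$.

The vectors $(\mathbf B_{\{i\}},g_{\{i\}})\in\Re^k\oplus L^2(\Re)$ have Gram matrix $\mathbf\Sigma$. Apply Lemma 2, and use (17) in a finite-dimensional space containing $\Re^k$, these vectors and the subspaces of the lemma. Call those subspaces *blocks*, index them by $j\ge1$, and let $d=Q^{2Q}-1$.

Since $\|g_I\|\le\sigma_I$, replacing each $g_I$ by $\hat g_I$ gives $|M-M'|\le5\Lambda/Q$, where

$$
M'(\mathbf y)=\sup_{(\xi_0,\xi_1,\dots)\in\mathcal U}\ \mathbb E\sum_{j\ge1}\phi_j(\xi_0,\xi_j),
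$$
$$
\phi_j(\xi_0,\xi_j)=\sum_{I\text{ in block }j}\eta_I\big(\langle\mathbf B_I,\xi_0\rangle+\langle\hat g_I,\xi_j\rangle-t_I\big)^+ .
$$

Here $\xi_0\in\Re^k$ and $\xi_j\in\Re^d$. The function $\phi_j$ is Lipschitz with constant $\Lambda_j=\sum_{I\text{ in block }j}\eta_I\sigma_I$, and $\sum_j\Lambda_j=\Lambda$.

*Step 3: A finite family of distributions.* Partition $\Re^k$ into $N$ cells, where $N$ depends only on $k$ and $Q$. One cell is the exterior of the ball of radius $4kQ$ about the origin. The others have diameter at most $1/(2Q)$. If $\xi_0\in\mathcal U_k$ and $\chi$ is the cell containing it, then

$$
\mathbb E\big\|\xi_0-\mathbb E[\xi_0\mid\chi]\big\|\le\frac1{2Q}+2\,\frac{\mathbb E\|\xi_0\|^2}{4kQ}\le\frac1Q. \tag{18}
$$

Designate $2NQ^2$ blocks as *heavy*, adding empty blocks if necessary, so that every other block has $\Lambda_j\le\Lambda/(NQ^2)$. Ranking the blocks by estimates in $[\Lambda_j,2\Lambda_j]$ achieves this. Call the other blocks *light*. Let $F\in\Re^{d_0}$, with $d_0=k+2NQ^2d$, collect $\xi_0$ and the heavy $\xi_j$. Let $\Phi(F)$ be the sum of the heavy $\phi_j$.

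For $P\in\mathcal U_{d_0}$, let $\mathcal V(P)$ be the set of laws of pairs $(F,\xi')\in\Re^{d_0}\times\Re^d$ such that

$$
F\sim P,\qquad \mathbb E[\xi'\mid F]=0,\qquad \mathbb E[\xi'\xi'^\top]\preceq\mathbf I .
$$

Then $\mathcal V(P)\subseteq\mathcal U_{d_0+d}$.

We measure distance between laws by the 1-Wasserstein metric, the least expected distance over couplings. Each $\mathcal U_{d'}$ is totally bounded in this metric. Indeed, moving the mass outside a ball of radius $x$ to the origin costs at most $d'/x$, and the laws on a closed ball form a compact set.

The finitely supported members of $\mathcal U_{d'}$ are dense, by conditioning as in (18). The same holds in $\mathcal V(P)$ when $P$ has finite support: replace $\xi'$ by its conditional mean given $F$ and the cell containing $\xi'$.

We may therefore fix a finite $1/Q$-net $\mathcal N\subseteq\mathcal U_{d_0}$ and, for each $P\in\mathcal N$, a finite $1/Q$-net $\mathcal N(P)\subseteq\mathcal V(P)$. All members have finite support. The nets depend only on $k$ and $Q$, so they are constants of the algorithm. Define

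$$
\hat M(\mathbf y)=\max_{P\in\mathcal N}\Big\{\mathbb E_P\Phi+\sum_{j\text{ light}}\ \max_{P'\in\mathcal N(P)}\mathbb E_{P'}\phi_j\Big\}. \tag{19}
$$

*Step 4: We show that $M'-5\Lambda/Q\le\hat M\le M'$.* For the upper bound, fix the choices in (19). Draw $F\sim P$. Given $F$, draw the light variables independently from their chosen conditional laws. Their conditional means vanish, so the joint covariance is block diagonal and at most $\mathbf I$. This law is feasible for $M'$.

For the lower bound, take any feasible $\xi=(\xi_0,\xi_1,\dots)$. Let $\chi$ be the cell containing $\xi_0$, and put $\nu_j=\mathbb E[\xi_j\mid\chi]$ for $j\ge0$. For any event $E$, Cauchy–Schwarz in each direction gives $\|\mathbb E[\xi\mathbf 1_E]\|^2\le\mathbb P(E)$. Each of the $N$ cells thus contributes at most $1$ to $\sum_j\mathbb E\|\nu_j\|^2$. Hence

$$
\sum_{j\text{ light}}\Lambda_j\,\mathbb E\|\nu_j\|\le\Big(N\sum_{j\text{ light}}\Lambda_j^2\Big)^{1/2}\le\frac\Lambda Q. \tag{20}
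$$

Choose $P\in\mathcal N$ and couple $F$ with $\hat F\sim P$ so that $\mathbb E\|F-\hat F\|\le1/Q$. Write $\hat\xi_0$ for the first $k$ coordinates of $\hat F$. For each light $j$, given $(F,\hat F)$, draw $\xi_j'$ from the conditional law of $\xi_j-\nu_j$ given $\chi$. This makes sense because $\chi$ is a function of $F$.

Then $\mathbb E[\xi_j'\mid\hat F]=0$, and the covariance of $\xi_j'$ is at most that of $\xi_j$. So the law of $(\hat F,\xi_j')$ lies in $\mathcal V(P)$. Moreover, $(\nu_0,\xi_j')$ has the same law as $(\nu_0,\xi_j-\nu_j)$. By (18) and the Lipschitz property,

$$
\begin{aligned}
\mathbb E\phi_j(\xi_0,\xi_j)
&\le\mathbb E\phi_j(\nu_0,\xi_j')+\Lambda_j\big(1/Q+\mathbb E\|\nu_j\|\big)\\
&\le\mathbb E\phi_j(\hat\xi_0,\xi_j')+\Lambda_j\big(3/Q+\mathbb E\|\nu_j\|\big)\\
&\le\max_{P'\in\mathcal N(P)}\mathbb E_{P'}\phi_j+\Lambda_j\big(4/Q+\mathbb E\|\nu_j\|\big).
\end{aligned}
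$$

Replacing $F$ by $\hat F$ loses at most $\Lambda_j/Q$ in each heavy block. Summing over all blocks and using (20) proves the lower bound.

*Step 5: The linear program.* So far, $|M-\hat M|\le10\Lambda/Q$. Round the coordinate vector of each $\hat g_I$ to a rational vector within distance $\sigma_I/Q$. Then round the laws in (19) to rational laws within distance $1/(2Q)$. Each operation adds at most $\Lambda/Q$ to the error, for a total of at most $12\Lambda/Q\le\varepsilon\Lambda$. Set

$$
\hat W(\mathbf y)=s_0\mathbf e^\top\mathbf m+h\,\mathbf e^\top(\mathbf y-\mathbf m)+\hat M(\mathbf y).
$$

Formula (19) contains a bounded number of positive parts per cluster and a bounded number of maxima per block. All enter with nonnegative coefficients. Introducing an epigraph variable for each gives a linear program with $O(n)$ variables and constraints. Its rational data are computable in polynomial time.

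*Step 6: The relative guarantee.* Write $x_I=D(I)-y(I)$. Since $\sum_{I\ni i}\eta_I=c$ for every $i$,

$$
C(\mathbf y,\mathbf D)-s_0\mathbf e^\top\mathbf D=\sum_I\eta_I\Big(x_I^+-\frac hc\,x_I\Big)\ge\theta\sum_I\eta_I|x_I| .
$$

Under the Gaussian member of $\mathcal F$, $\mathbb E|x_I|$ is at least the mean absolute deviation of $x_I$, which is at least $\frac23\sigma_I$. Hence $R(\mathbf y)\ge\frac23\theta\Lambda$ for every $\mathbf y$. Finally, for every $\mathbf y\ge0$,

$$
R(\hat{\mathbf y})\le R(\mathbf y)+2\varepsilon\Lambda\le(1+3\varepsilon/\theta)\,R(\mathbf y). \qquad ∎
$$
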